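\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ef}{\bar f}
\newcommand{\sever}{\textsc{Sever}}
\newcommand{\cleave}{\textsc{Cleave}}

\title{\cleave: Black-Box Robust Optimization with Optimal Error\\ and an Optimal Number of Learner Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \sever{} meta-algorithm protects a black-box learner against a small fraction $\eps$ of outliers. If the good gradients have variance at most $\sigma^2$ in every direction, it finds an $O(\sigma\sqrt\eps)$-approximate critical point of a possibly non-convex objective, and it retrains up to $O(\eps n)$ times.

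We give a deterministic meta-algorithm under the same hypotheses. For every $k\ge1$ and every $\eps<k/(k+1)$, it returns at most $k$ points, one of which has error $O(\sigma\sqrt{\eps/(1-\eps-\eps/k)})$. This is optimal for every pair $(k,\eps)$. The algorithm also attains the optimal rate under higher moment bounds.

We then determine how much retraining is needed. Suppose that sample gradients differ by at most $L$, and let $\kappa=\Theta(L\sqrt\eps/\sigma)$. For $\eps\le1/2$, our algorithm calls the learner $O(1+\min\{\eps n,\kappa\})$ times, and no randomized reweighting method does better. For convex objectives and $\eps\le 1/5$, regularized calls reduce $\kappa$ to $\kappa^{2/3}$, which is optimal for deterministic methods.
\end{abstract}

\section{Introduction}

Good training procedures exist for many losses, but a few corrupted examples can ruin their output. One would like to repair such a procedure without opening it. Diakonikolas, Kamath, Kane, Li, Steinhardt and Stewart~\cite{Sever} showed that this is possible. Their algorithm \sever{} trains, deletes examples with suspicious gradients, and trains again. Their main theorem says that, with probability $9/10$, the result is a $(\gamma+O(\sigma\sqrt\eps))$-approximate critical point of the true objective. Here $\gamma$ is the accuracy of the learner, $\eps$ is a small fraction of outliers, and $\sigma^2$ bounds the covariance of the good gradients. Neither convexity nor a smoothness bound is needed.

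The theorem does not cover large $\eps$, and it gains nothing from light tails. Its authors ask for an error below $\sqrt\eps$ under stronger assumptions. The number of retraining rounds may also be proportional to the number of outliers. Diakonikolas and Kane~\cite{DK19} ask for an algorithm that minimizes this number and has optimal sample complexity. We study the following question: \emph{What accuracy can be obtained from a black-box learner at each level of corruption, and how many calls does it take?}

We propose a meta-algorithm, \cleave, with three properties.
\begin{itemize}
\item {\bf Optimal error at every corruption rate.} If the good gradients have bounded $p$-th moments and $k$ answers are allowed, the error due to outliers is of order
\[
\frac{\sigma\,\eps^{1-1/p}}{(1-\eps-\eps/k)^{1/p}} .
\]
This is optimal for all $k$ and $\eps$, up to a factor depending only on $p$. The case of $k=1$, $p=2$ and small $\eps$ is the guarantee of \sever.
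\item {\bf Optimally few calls.} Let $p=2$, and suppose that the loss is $L$-Lipschitz on all examples. For $\eps\le1/2$, the number of calls is $O(1+L\sqrt\eps/\sigma)$, whatever the sample size. For convex objectives and $\eps\le1/5$, a variant needs $O(1+(L\sqrt\eps/\sigma)^{2/3})$ calls. When $L=O(\sigma\sqrt d)$, these counts are $O(1+\sqrt{\eps d})$ and $O(1+(\eps d)^{1/3})$. We prove matching lower bounds in the oracle models of Section~\ref{sec:alg}.
\item {\bf Deterministic and efficient.} For $p=2$, the work outside the learner takes polynomial time. For $p>2$, it takes polynomial time given any polynomial-time mean estimator of the required accuracy.
\end{itemize}

\subsection{Comparison to Prior Work}

One alternative to \sever{} is gradient descent with a robust mean estimator at each step~\cite{PSBR20,Sever}. Gao, Lowy, Zhou and Wright~\cite{GLZW25} obtain nearly optimal sample complexity in this way for convex objectives and small $\eps$. This approach replaces the given learner, and its number of passes depends on the smoothness or Lipschitz constant of the objective. We keep the learner and resolve the part of the question of~\cite{DK19} that concerns calls, in the models below. We do not improve the sample complexity.

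Charikar, Steinhardt and Valiant~\cite{CSV17} study optimization with a majority of outliers. They need convex losses, and they need strong convexity to output a short list. More is known for mean estimation, which is the case $f_i(w)=\frac12\|w-x_i\|^2$. With inlier fraction $\alpha=1-\eps$, error $O(\sigma/\sqrt\alpha)$ is attainable with $O(1/\alpha)$ answers~\cite{CMY20,DKKLT21}, and the rate $\alpha^{-1/p}$ was identified in~\cite{DKS18}. For a single answer, Chen, Sridharan and Steurer~\cite{CSS24} obtain the rate displayed above by sum-of-squares, assuming certifiable moments when $p>2$. Our theorem covers every list size and arbitrary differentiable losses.

Our algorithm is a \emph{multifilter}, a method that splits the data into overlapping subsets~\cite{DKS18,DKK20,DKKLT22}. The bounded-covariance multifilter of~\cite{DKK20} has $O(1/\alpha^2)$ branches and error $O(\sigma\log(1/\alpha)/\sqrt\alpha)$. The closest design to ours is that of Das, Jain, Kong and Sen~\cite{DJKS23}. They alternate model fitting with multifiltering of gradients for linear regression from $n$ batches, and use $O(n/\alpha^2)$ rounds. Our splitting rule removes the logarithm from the error, keeps $O(1/\alpha)$ branches, and needs $O(n)$ rounds even for unbounded gradients.

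Several other ingredients are borrowed. Lemma~\ref{lem:guess} restates the filters of~\cite{DKK17,DKKLT21}. Our pruning step refines the list reduction of~\cite{DKS18}, using an overlap argument like that of~\cite{CSS24}. The convex variant combines optimistic gradient steps~\cite{RS13} with anytime averaging~\cite{Cut19}, in the spirit of inexact proximal methods~\cite{MS13}.

\section{Framework and Algorithm}

\subsection{Formal Setting}

Let $\dom\subseteq\R^d$ be closed. We observe functions $f_1,\dots,f_n:\dom\to\R$ and want to optimize an unknown function $\Ef$. All of these are differentiable and bounded below. Norms are Euclidean. For nonempty $T\subseteq[n]$, write
\[
\mu_T(w)=\frac1{|T|}\sum_{i\in T}\nabla f_i(w).
\]

\begin{definition}[\cite{Sever}]
A point $w\in\dom$ is \emph{$\gamma$-critical} for $f$ if $v\cdot\nabla f(w)\ge-\gamma$ for each unit vector $v$ such that $w+tv\in\dom$ for arbitrarily small $t>0$. A \emph{$\gamma$-approximate learner} takes functions on $\dom$ that are bounded below, and returns a $\gamma$-critical point of their average.
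\end{definition}

If $w$ is $\gamma$-critical for $f$ and $\|\nabla f(w)-\nabla\Ef(w)\|\le e$, then $w$ is $(\gamma+e)$-critical for $\Ef$.

\begin{assumption}\label{ass}
Let $\eps\in(0,1)$, $p\ge2$, $\sigma>0$ and $\zeta\ge0$. There is an unknown set $I\subseteq[n]$ with $|I|\ge(1-\eps)n\ge1$ such that, for all $w\in\dom$ and all unit vectors $v$,
\[
\text{(i)}\ \ \frac1{|I|}\sum_{i\in I}\big|v\cdot(\nabla f_i(w)-\mu_I(w))\big|^p\le\sigma^p,
\qquad
\text{(ii)}\ \ \|\mu_I(w)-\nabla\Ef(w)\|\le\zeta .
\]
\end{assumption}

With $p=2$ and $\zeta=\sigma\sqrt\eps$, these are the regularity conditions of the main theorem of~\cite{Sever}.

Let $L\in(0,\infty]$ be a known bound on $\|\nabla f_i(w)-\nabla f_j(w)\|$ for all $w$ and all $i,j$, outliers included. The value $L=\infty$ is always allowed. We use the notation
\[
\alpha=1-\eps,\qquad m=\alpha n,\qquad \theta=1-\eps-\frac\eps k,\qquad
\rho=\frac{\sigma\eps^{1-1/p}}{\alpha^{1/p}},\qquad \kappa=\frac{\eps L}{\rho},
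\]
where $k$ is the number of answers allowed. Running times count exact real operations, with eigendecomposition and linear programming as primitives.

The algorithm uses a subroutine to choose the directions in which it examines the gradients.

\begin{definition}
A \emph{$\delta$-guesser} maps $\nabla f_1(w),\dots,\nabla f_n(w)$ to a finite list $C(w)$ that contains a vector within distance $\delta$ of $\mu_I(w)$.
\end{definition}

Any robust or list-decodable mean estimator with error $\delta$ is a $\delta$-guesser. Listing all subset means gives a $0$-guesser in exponential time. A guesser never calls the learner.

\begin{lemma}\label{lem:guess}
For $p=2$, there is a deterministic polynomial-time $18\rho$-guesser.
\end{lemma}

\subsection{Algorithm and Theory}\label{sec:alg}

The basic operation splits a set whose gradients, in some direction, fall on two sides of a wide and nearly empty gap. Define
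\begin{gather*}
R(s)=2\sigma\Big(\frac{4n}s\Big)^{1/p},\qquad
\eta(s)=\frac1{32p}\min\Big\{1,\Big(\frac ms\Big)^{1/(2p)}\Big\},\\
s_0=\max\{1,\lceil m\rho/L\rceil\},\qquad n_0=(1-\eps/3)m,\qquad E=6200p^2\rho+2\delta .
\end{gather*}

\begin{definition}
Fix $T\subseteq[n]$, a point $w$ and a unit vector $v$. Sort $T$ by increasing $a_i=v\cdot\nabla f_i(w)$. A \emph{cut} of $T$ is a partition into consecutive blocks $X,Z,Y$ such that $s=\min\{|X|,|Y|\}$ satisfies
\[
s\ge s_0,\qquad |Z|\le s\,\eta(s),\qquad \min_{i\in Y}a_i-\max_{i\in X}a_i\ge R(s).
\]
The block $Z$ may be empty. The \emph{children} of the cut are $T\setminus X$ and $T\setminus Y$. The set $T$ is \emph{settled at $w$} if it has no cut in the direction of any nonzero vector $c-\mu_T(w)$ with $c\in C(w)$.
\end{definition}

\begin{algorithm}[ht]
\caption{\cleave}
\begin{algorithmic}[1]
\STATE Set $\cT\gets\{[n]\}$. Whenever a set $T$ enters $\cT$, run the learner on $\{f_i\}_{i\in T}$ to get $w_T$, and compute $C(w_T)$.
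\WHILE{there are $T,T'\in\cT$, possibly equal, such that $T$ is not settled at $w_{T'}$}
\STATE Take a cut that witnesses this. Replace $T$ by those of its children that have size at least $n_0$.
\ENDWHILE
\STATE Return $\{w_T:T\in\textsc{Prune}(\cT)\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Prune}$(\cT)$}
\begin{algorithmic}[1]
\STATE Let $W=\{w_T:T\in\cT\}$ and $\operatorname{dist}(T,T')=\max_{w\in W}\|\mu_T(w)-\mu_{T'}(w)\|$.
\STATE For each pair $T,T'$, record a \emph{test} $(w,v)$ with $w\in W$, $\|v\|=1$ and $v\cdot(\mu_T(w)-\mu_{T'}(w))=\operatorname{dist}(T,T')$.
\STATE Call $T$ \emph{plausible} if some $z\in[0,1]^n$ with $\sum_iz_i=m$ satisfies, for every recorded test,
\[
\sum_{i=1}^n z_i\big(|v\cdot(\nabla f_i(w)-\mu_T(w))|-E\big)_+^p\le m\sigma^p .
\]
\STATE Return a maximal family of plausible sets with pairwise distances greater than $2E+2\sigma\theta^{-1/p}$.
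\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical Guarantees.} Our main result is the following. The implied constants are absolute.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and $\eps<k/(k+1)$. Given a $\gamma$-approximate learner and a $\delta$-guesser, \cleave{} returns at most $k$ points. One of them is $e$-critical for $\Ef$, where
\[
e=\gamma+\zeta+6\delta+O\big(p^2\sigma\eps^{1-1/p}\theta^{-1/p}\big).
\]
The learner and the guesser are each called $O\big(p\,(1+\min\{\eps n,(1+\kappa)/\alpha\})\big)$ times. The remaining work is deterministic and polynomial in $n$, $d$ and the length of the guesser's lists.
\end{theorem}

Combining this with Lemma~\ref{lem:guess} gives a direct strengthening of the theorem of~\cite{Sever}.

\begin{corollary}
Let $p=2$, $\zeta=\sigma\sqrt\eps$ and $\eps<k/(k+1)$. In deterministic polynomial time, and with $O(1+\min\{\eps n,(1+\kappa)/\alpha\})$ learner calls, one can find at most $k$ points, one of which is
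\[
\Big(\gamma+O\Big(\sigma\sqrt{\frac{\eps}{1-\eps-\eps/k}}\Big)\Big)\text{-critical for }\Ef .
\]
\end{corollary}

Suppose that $\Ef$ is convex and that $\dom$ is convex with diameter $D$. Then an $e$-critical point has excess risk at most $eD$, so Theorem~\ref{thm:main} also bounds the excess risk. For this goal, fewer calls suffice.

\begin{theorem}\label{thm:convex}
Suppose that Assumption~\ref{ass} holds with $\eps\le1/5$ and $L<\infty$. Let $\Ef$ be convex, and let $\dom$ be convex with diameter $D<\infty$. Given a $\delta$-guesser, a deterministic algorithm makes at most $2\lceil\kappa^{2/3}\rceil$ calls to a $\gamma$-approximate learner and returns $w$ with
\[
\Ef(w)-\min_{\dom}\Ef\le D\big(\gamma+\zeta+2\delta+O(p^2\rho)\big).
\]
Each call is on a subset of the losses, after a rescaling and the addition of a quadratic regularizer. The remaining work is polynomial, as in Theorem~\ref{thm:main}.
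\end{theorem}

\paragraph{Lower Bounds.} The error in Theorem~\ref{thm:main} cannot be improved, even with unlimited computation.

\begin{proposition}\label{prop:error}
Fix $p\ge2$, $k\ge1$ and a rational $\eps\in(0,1)$ with $\theta>0$. There are quadratic functions $f_1,\dots,f_n$ and $k+1$ targets $\Ef$, each satisfying Assumption~\ref{ass} with $\zeta=0$, such that no point is $c_p\sigma\eps^{1-1/p}\theta^{-1/p}$-critical for two targets. Here $c_p>0$ depends only on $p$. Hence every list of $k$ points fails on some target. If $\theta\le0$, the same holds for any prescribed finite error.
\end{proposition}

A \emph{reweighting method} accesses the data as follows. In each call it submits a probability vector $q$, receives a critical point of $\sum_iq_if_i$, and reads all values and gradients there. Finally it outputs some of the points received. Both \sever{} and \cleave{} are reweighting methods.

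\begin{proposition}\label{prop:calls}
For all $p\ge2$ and $A\ge1$ there is $c>0$ with the following property. Let $\eps\le1/2$, $\zeta=\sigma\eps^{1-1/p}$ and $\gamma=0$, and fix any $n$ and $L$. Suppose that, for every instance and every learner, a randomized reweighting method outputs a list containing an $A\rho$-critical point of $\Ef$ with probability at least $1/2$. Then it makes at least $c\min\{\eps n,\kappa\}$ calls in the worst case, even when $d=1$.
\end{proposition}

A \emph{regularizing method} works on a convex domain. In each call it submits nonzero weights $q\ge0$, a continuously differentiable function $r$, and a map $\pi(u)=(1-\lambda)x+\lambda u$ with $x\in\dom$ and $0<\lambda\le1$. It receives a $\gamma$-critical point $u$ of $\sum_iq_if_i\circ\pi+r$, and reads all values and gradients at $\pi(u)$. It may output any point. The algorithm of Theorem~\ref{thm:convex} is of this kind.

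\begin{proposition}\label{prop:convex}
For every $A\ge1$ there is $c>0$ with the following property. Let $\gamma>0$ and $N\le c\min\{\eps n,\kappa^{2/3}\}$, and let $\dom$ be the unit ball of $\R^{2N+2}$. Every deterministic regularizing method with $N$ calls has excess risk greater than $A\rho D$ for some learner and some instance with convex $\Ef$ and $\zeta=0$.
\end{proposition}

\subsection{Overview of \cleave{} and its Analysis}

The good gradients cannot be numerous on both sides of a wide gap. The width $R(s)$ ensures that, for one of the two children, at most a fraction $|I|/4n$ of the deleted points are good. This accounting does not depend on $w$, so it remains valid when the learner moves to a new point.

The choice of $\eta$ balances two needs. The points of $Z$ go to both children. Since $\eta(s)$ is summable over the dyadic scales $s\ge m$, this duplication enlarges the data by only a constant factor. On the other hand, a set without cuts may spread over $1/\eta(s)$ gaps of width $R(s)$ at scale $s$. Since $R(s)/\eta(s)$ is also summable, the total spread is $O(p^2R(m))$, with no logarithmic loss.

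Groups of fewer than $s_0$ points move the mean by $O(\rho)$, so they can be ignored. Every retraining is therefore paid for by at least $s_0$ deletions. In the convex case, we tolerate a larger bias in each call and correct it in later calls. The biases sum to $O(\eps L)$, so over $K$ calls most are $O(\eps L/K)$. Averaging gains another factor $\sqrt K$, which gives the exponent $2/3$.

\section{Discussion}

Our results are theoretical, and we have not optimized the constants. Three questions remain.

\paragraph{Calls under heavy corruption.} Proposition~\ref{prop:calls} covers $\eps\le1/2$. We do not know the optimal number of calls as $\alpha\to0$.

\paragraph{Stronger convex lower bounds.} Proposition~\ref{prop:convex} concerns deterministic methods, and its outliers are non-convex. We do not know whether it extends to randomized methods or to convex outliers.

\paragraph{Weaker assumptions.} Like \sever, we require one set $I$ that is good at every $w$. It is open whether our call bounds can be combined with the sample complexity that~\cite{GLZW25} obtain under pointwise assumptions.

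\appendix
\section*{Appendix}

Section~\ref{app:pre} constructs the guesser. Section~\ref{app:main} proves Theorem~\ref{thm:main}, Section~\ref{app:convex} proves Theorem~\ref{thm:convex}, and Section~\ref{app:lower} proves the lower bounds.

\section{Preliminaries}\label{app:pre}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Write $x_i=\nabla f_i(w)$ and $\mu=\mu_I(w)$. We keep weights $q\in[0,1]^n$, initially all one, and write $q(B)=\sum_{i\in B}q_i$. An \emph{update} with scores $\tau_i\ge0$ multiplies $q_i$ by $1-\tau_i/\max_{j:q_j>0}\tau_j$. Each update makes another weight zero, so there are at most $n$ updates. The share of the removed weight that comes from $I$ is $\sum_Iq_i\tau_i/\sum_iq_i\tau_i$.

Let $\nu$ be the $q$-weighted mean over $I$. Condition (i) and Cauchy--Schwarz give, for unit $v$,
\begin{equation}\label{eq:nu}
\sum_{i\in I}q_i(v\cdot(x_i-\nu))^2\le\sigma^2|I|,\qquad
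\|\nu-\mu\|\le\frac{\sigma\sqrt{|I|(|I|-q(I))}}{q(I)} .
\end{equation}

\emph{Case $\eps\le1/6$.} Let $\bar x$ be the weighted mean of all points. Let $(\lambda,v)$ be the top eigenpair of $\sum_iq_i(x_i-\bar x)(x_i-\bar x)^\top$. While $\lambda>4\sigma^2n$, update with $\tau_i=(v\cdot(x_i-\bar x))^2$. Then return $\{\bar x\}$.

We show by induction that $I$ loses no more weight than its complement. If this holds, then $q(I)\ge(1-2\eps)n\ge2n/3$. The complement therefore carries a fraction $\beta\le3\eps/2\le1/4$ of the weight. Jensen's inequality on $I$ and on its complement, in the direction $\nu-\bar x$, gives $q(I)\|\nu-\bar x\|^2\le\beta\lambda$. So in an update, $\sum_Iq_i\tau_i\le\sigma^2n+\lambda/4\le\lambda/2$, which continues the induction.

At termination, $\|\nu-\bar x\|\le3\sigma\sqrt\eps$. By~\eqref{eq:nu}, $\|\nu-\mu\|\le\frac32\sigma\sqrt\eps$.

\emph{Case $\eps>1/6$.} Let $\ell=\lceil4/\alpha\rceil$. If $d<\ell$, return all the $x_i$; one of them is within $\sigma\sqrt\ell$ of $\mu$. Otherwise let $(\lambda_j,u_j)$ be the eigenpairs of $\Sigma=\sum_iq_ix_ix_i^\top$, in decreasing order. While $\lambda_\ell>4\sigma^2n$, update with $\tau_i=\sum_{j\le\ell}(u_j\cdot x_i)^2/\lambda_j$. Then return $\{Px_i:i\in[n]\}$, where $P$ projects onto the span of $u_1,\dots,u_\ell$.

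In an update, $\sum_iq_i\tau_i=\ell$. Since $q(I)\nu\nu^\top\preceq\Sigma$, \eqref{eq:nu} gives
\[
\sum_{i\in I}q_i\tau_i\le\frac{\ell|I|}{4n}+1\le\frac{\ell|I|}{2n}.
\]
The total weight removed is at most $n$, so $q(I)\ge|I|/2$ throughout. At termination, $\|\nu-P\nu\|^2\le\lambda_\ell/q(I)\le8\sigma^2/\alpha$ and $\|\nu-\mu\|\le\sqrt2\sigma$. Also, some $i\in I$ has $\|P(x_i-\mu)\|^2\le\ell\sigma^2$. For this $i$, $\|Px_i-\mu\|\le7\sigma/\sqrt\alpha\le18\rho$.
\end{proof}

\section{General Analysis of \cleave}\label{app:main}

Call a set $T$ \emph{faithful} if $|I\setminus T|\le\frac{|I|}{4n}(n-|T|)$. The set $[n]$ is faithful. The proof rests on four lemmas.

\begin{lemma}\label{lem:faithful}
Every cut of a faithful set has a faithful child. Every faithful $T$ satisfies $|I\setminus T|\le\eps|I|/3$, and hence $|T|\ge n_0$.
\end{lemma}

\begin{lemma}\label{lem:count}
Start from $\{[n]\}$ and apply cuts at any points and in any directions, discarding sets smaller than $n_0$. Then at most $192pn/\min\{s_0,m\}$ cuts occur. If $\eps\le1/5$, there is exactly one set at all times, its size is at least $(1-4\eps/3)n$, and at most $4\eps n/(3s_0)$ cuts occur.
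\end{lemma}

\begin{lemma}\label{lem:settled}
If $T$ is faithful and settled at $w$, then $\|\mu_T(w)-\mu_I(w)\|\le E$.
\end{lemma}

\begin{lemma}\label{lem:prune}
\textsc{Prune} returns at most $k$ sets.
\end{lemma}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main} from the lemmas}]
We have
\[
\frac n{s_0}\le\min\Big\{n,\frac{\kappa}{\eps\alpha}\Big\},\qquad \frac nm=\frac1\alpha\le n .
\]
Each cut causes at most two calls. The bound on calls follows from the first part of Lemma~\ref{lem:count} if $\eps>1/5$, and from the second part otherwise. Searching for a cut in a given direction takes polynomial time, and plausibility is a linear program. Lemma~\ref{lem:prune} bounds the size of the output.

By Lemma~\ref{lem:faithful}, the final family contains a faithful set $T^*$. It is settled at every $w\in W$. So Lemma~\ref{lem:settled} gives $\|\mu_{T^*}(w)-\mu_I(w)\|\le E$ on $W$. By condition (i), the vector $z=\frac m{|I|}\mathbf 1_I$ then shows that $T^*$ is plausible.

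If $\eps\le1/5$, then $T^*$ is the only set, and the output $w_{T^*}$ is $(\gamma+\zeta+E)$-critical for $\Ef$. Otherwise, by maximality, some returned set $T$ has $\operatorname{dist}(T,T^*)\le2E+2\sigma\theta^{-1/p}$. Since $w_T\in W$,
\[
\|\mu_T(w_T)-\nabla\Ef(w_T)\|\le\zeta+3E+2\sigma\theta^{-1/p}.
\]
The point $w_T$ is $\gamma$-critical for the average over $T$. The stated error follows because $\theta\le\alpha$ and, in this case, $\eps^{1-1/p}>1/5$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:faithful}}]
The number $v\cdot\mu_I(w)$ is at distance at least $R(s)/2$ from all the values $a_i$ in $X$, or from all those in $Y$. Say this holds for $Y$. Markov's inequality and condition (i) give
\[
|I\cap Y|\le|I|\frac s{4n}\le\frac{|I|}{4n}|Y|.
\]
Hence $T\setminus Y$ is faithful.

For the second claim, use $n-|T|\le|I\setminus T|+\eps n$. Faithfulness then gives $|I\setminus T|\le|I\setminus T|/4+\eps|I|/4$.
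\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:count}}]
Let $c=1/(2p)\le1/4$, and define
\[
\phi(x)=\frac1{1+(m/x)^c},\qquad\Phi(x)=x\,\phi(x).
\]
The function $\phi$ is increasing. The potential $\sum_{T\in\cT}\Phi(|T|)$ is nonnegative and starts below $n$. Discarding a set lowers it.

Consider a cut of a set of size $N\ge n_0\ge2m/3$. Its children have sizes $N-s$ and $x=s+|Z|$. Since $|Z|\le s$, we have $x\le2s$ and $N\ge2s+|Z|\ge3x/2$. Put $y=(m/x)^c\ge\frac34(m/s)^c$. Using $(2/3)^c\le1-c/3$,
\[
\frac{\phi(N)}{\phi(x)}\ge\frac{1+y}{1+(2/3)^cy}\ge1+\frac c3\cdot\frac y{1+y}\ge1+\frac c6\min\{1,y\}\ge1+2\eta(s).
\]
Also $x\le s(1+\eta(s))$ and $\phi(N)\ge1/3$. Therefore
\[
\Phi(N)-\Phi(N-s)-\Phi(x)\ge s\,\phi(N)\Big(1-\frac{1+\eta(s)}{1+2\eta(s)}\Big)\ge\frac{s\,\eta(s)}6\ge\frac{\min\{s_0,m\}}{192p}.
\]
This proves the first claim.

If $\eps\le1/5$, then $n_0\ge(1-4\eps/3)n>2n/3\ge x$, so the smaller child is always discarded. By Lemma~\ref{lem:faithful}, the other child is faithful and survives. Each cut removes at least $s_0$ points from the single surviving set, and at most $4\eps n/3$ points are removed in all.
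\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:settled}}]
Let $v$ be a unit vector in whose direction $T$ has no cut at $w$. We first show that
\begin{equation}\label{eq:dir}
|v\cdot(\mu_T(w)-\mu_I(w))|\le6200p^2\rho .
\end{equation}

\emph{Step 1: order statistics.} Let $b_1\ge\dots\ge b_N$ be the values $a_i$ for $i\in T$. Let $M$ be their median, and let $h=\lfloor N/2\rfloor+1$, so that $b_h\le M$. For $s_0\le s<h$, define
\[
s'=\min\{h,\ s+\lfloor s\eta(s)\rfloor+1\}.
\]
Take $Y$ to be the top $s$ points, $Z$ the next $s'-s-1$, and $X$ the rest. Then $|X|\ge\lceil N/2\rceil\ge s$ and $|Z|\le s\eta(s)$. This partition is not a cut, so $b_s-b_{s'}<R(s)$.

Iterate the map $s\mapsto s'$ until it reaches $h$. The function $t\mapsto t\eta(t)$ is increasing. So at most $1+1/\eta(2^js)\le2/\eta(2^js)$ of the iterates below $h$ lie in $[2^js,2^{j+1}s)$. We have
\[
\frac2{\eta(2^js)}\le64p\,2^{j/(2p)}\max\{1,(s/m)^{1/p}\},\qquad R(2^js)\le4\sigma\,2^{-j/p}(n/s)^{1/p}.
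\]
Since $\sum_{j\ge0}2^{-j/(2p)}\le4p$, summing over the iterates gives
\[
b_s-M\le Q(s):=1024p^2\sigma\Big(\frac n{\min\{s,m\}}\Big)^{1/p}.
\]
The same inequality is trivial for $s\ge h$. For $s<s_0$ we have $b_s-M\le L$, and these terms sum to at most $m\rho$. By symmetry, the same bounds hold for the lower tail.

For every integer $t\ge1$ we have $\sum_{s\le t}Q(s)\le2tQ(t)$, because $\sum_{s\le t}s^{-1/p}\le2t^{1-1/p}$ and $Q(s)\le(t/s)^{1/p}Q(t)$ for $s\le t$. Hence every nonempty $S\subseteq T$ satisfies
\begin{equation}\label{eq:subset}
\Big|\sum_{i\in S}(a_i-M)\Big|\le2|S|\,Q(|S|)+m\rho .
\end{equation}

\emph{Step 2: the outliers in $T$.} Write $\bar a_S=v\cdot\mu_S(w)$. Let $J=T\cap I$, $B=T\setminus I$ and $\beta=|B|/|T|$. By Lemma~\ref{lem:faithful}, $|J|\ge2|I|/3\ge2m/3$. So
\[
\beta\le\frac{\eps n}{\eps n+2m/3}\le\frac{3\eps}2 .
\]
If $B$ is empty, then $\bar a_T=\bar a_J$. Otherwise $\bar a_T-\bar a_J=\beta(\bar a_B-M)+\beta(M-\bar a_J)$. Each of $|B|$, $|J|$ and $m$ is at least $2\beta m/3$. Applying~\eqref{eq:subset} to $B$ and to $J$ gives
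\[
|\bar a_T-\bar a_J|\le4\beta\cdot1024p^2\sigma\Big(\frac3{2\alpha\beta}\Big)^{1/p}+3\rho\le(6144p^2+3)\rho .
\]

\emph{Step 3: the deleted good points.} By H\"older's inequality, condition (i) and Lemma~\ref{lem:faithful},
\[
|\bar a_J-\bar a_I|=\frac1{|J|}\Big|\sum_{i\in I\setminus T}(a_i-\bar a_I)\Big|\le\frac{\sigma|I|^{1/p}(\eps|I|/3)^{1-1/p}}{|J|}\le\frac32\rho .
\]
Steps 2 and 3 prove~\eqref{eq:dir}.

Finally, take $c\in C(w)$ with $\|c-\mu_I(w)\|\le\delta$. If $c=\mu_T(w)$, we are done. Otherwise~\eqref{eq:dir} applies to the unit vector $v$ along $c-\mu_T(w)$. It gives $\|c-\mu_T(w)\|=v\cdot(c-\mu_T(w))\le\delta+6200p^2\rho$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:prune}}]
Suppose that at least $k+1$ sets are returned, and let $z^0,\dots,z^k$ witness the plausibility of $k+1$ of them. Each $\|z^j\|^2$ is at most $m$. By Cauchy--Schwarz, $\|\sum_jz^j\|^2\ge(k+1)^2\alpha m$. So two of the witnesses, say $z$ and $z'$ for the sets $T$ and $T'$, satisfy
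\[
\sum_iz_iz_i'\ge\frac{(k+1)\alpha-1}k\,m=\theta m .
\]
Let $(w,v)$ be the test for this pair. Put $y_i=(|v\cdot(\nabla f_i(w)-\mu_T(w))|-E)_+$, and define $y_i'$ in the same way for $T'$. Then $y_i+y_i'\ge\operatorname{dist}(T,T')-2E>2\sigma\theta^{-1/p}$ for every $i$. Minkowski's inequality gives
\[
2\sigma m^{1/p}<\Big(\sum_iz_iz_i'(y_i+y_i')^p\Big)^{1/p}\le\Big(\sum_iz_iy_i^p\Big)^{1/p}+\Big(\sum_iz_i'(y_i')^p\Big)^{1/p}\le2\sigma m^{1/p},
\]
a contradiction.
\end{proof}

\section{Analysis for Convex Objectives}\label{app:convex}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We may assume $D>0$. Let $K=\lceil\kappa^{2/3}\rceil$, $G=2\eps L/K$ and $\omega=D/(G\sqrt K)$. Start with $T=[n]$ and any $x_0=z_0\in\dom$. For $t=1,\dots,K$, perform the following round.
\begin{enumerate}
\item Let $u_t$ be the output of the learner on the functions
\[
u\mapsto t\,f_i\Big(\frac{(t-1)x_{t-1}+u}t\Big)+\frac{\|u-z_{t-1}\|^2}{2\omega},\qquad i\in T .
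\]
Put $x_t=((t-1)x_{t-1}+u_t)/t$ and $\tilde g_t=\mu_T(x_t)$.
\item While $T$ is not settled at $x_t$, apply a cut and keep the child of size at least $n_0$. Then put $g_t=\mu_T(x_t)$.
\item If $\|g_t-\tilde g_t\|>G$, repeat round $t$ with the new $T$. Otherwise let $z_t$ be the projection of $z_{t-1}-\omega g_t$ onto $\dom$.
\end{enumerate}
The output is $x_K$.

\emph{Number of calls.} By Lemmas~\ref{lem:faithful} and~\ref{lem:count}, the set $T$ stays faithful, has size at least $2n/3$, and loses at most $4\eps n/3$ points in all. For nonempty $T'\subseteq T$,
\[
\|\mu_T(x)-\mu_{T'}(x)\|\le L\,|T\setminus T'|/|T|.
\]
So the quantities $\|g_t-\tilde g_t\|$, summed over all attempts, total at most $2\eps L=KG$. There are therefore fewer than $K$ repetitions, and at most $2K$ calls.

\emph{Excess risk.} Let $w^*$ minimize $\Ef$, and consider the accepted attempt of round $t$. The learner's objective has gradient $\tilde g_t+(u_t-z_{t-1})/\omega$ at $u_t$. Criticality in the direction of $z_t$ gives the first inequality below. The projection gives the second, and Young's inequality gives the third.
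\begin{align*}
\tilde g_t\cdot(u_t-z_t)&\le\tfrac1{2\omega}\big(\|z_t-z_{t-1}\|^2-\|u_t-z_t\|^2\big)+\gamma D,\\
g_t\cdot(z_t-w^*)&\le\tfrac1{2\omega}\big(\|z_{t-1}-w^*\|^2-\|z_t-w^*\|^2-\|z_t-z_{t-1}\|^2\big),\\
(g_t-\tilde g_t)\cdot(u_t-z_t)&\le\tfrac1{2\omega}\|u_t-z_t\|^2+\tfrac{\omega G^2}2 .
\end{align*}
Adding these and summing over $t$, we get
\[
\sum_{t=1}^Kg_t\cdot(u_t-w^*)\le\frac{D^2}{2\omega}+\frac{K\omega G^2}2+K\gamma D=DG\sqrt K+K\gamma D .
\]
Let $e_t=\Ef(x_t)-\Ef(w^*)$. By convexity,
\[
te_t-(t-1)e_{t-1}\le\nabla\Ef(x_t)\cdot\big((t-1)(x_t-x_{t-1})+x_t-w^*\big)=\nabla\Ef(x_t)\cdot(u_t-w^*).
\]
Lemma~\ref{lem:settled} and condition (ii) give $\|g_t-\nabla\Ef(x_t)\|\le E+\zeta$. Summing over $t$ yields
\[
e_K\le D\big(G/\sqrt K+\gamma+E+\zeta\big).
\]
Finally, $G/\sqrt K=2\eps L/K^{3/2}\le2\rho$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:error}}

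We choose a random vector $\xi\in\{0,1\}^{k+1}$ whose probabilities are rational and which has $\Pr[\xi_j=1]\ge\alpha$ for all $j$. Let $\xi^1,\dots,\xi^n$ have exactly this empirical distribution, and set $f_i(w)=\frac12\|w-t\xi^i\|^2$.

The $j$-th good set is $\{i:\xi^i_j=1\}$, and the $j$-th target is the average over that set. Its gradient is $w-t\nu_j$, where $\nu_j=\mathbb E[\xi\mid\xi_j=1]$. So it suffices to verify condition (i) and to show that the points $t\nu_j$ are far apart.

\emph{Case $\theta\ge\alpha/4$.} Let the coordinates of $\xi$ be independent with mean $\alpha$. Then $\|\nu_j-\nu_l\|=\sqrt2\eps$ for $j\ne l$. Rosenthal's inequality states that independent centered variables satisfy
\[
\mathbb E\Big|\sum_lV_l\Big|^p\le C_p\Big(\sum_l\mathbb E|V_l|^p+\Big(\sum_l\mathbb EV_l^2\Big)^{p/2}\Big).
\]
So, given $\xi_j=1$, the $p$-th central moment of $v\cdot\xi$ is at most $2C_p\alpha\eps$ for every unit $v$. Take $t=\sigma(2C_p\alpha\eps)^{-1/p}$. Since $\alpha\le4\theta$, the separation $\sqrt2\eps t$ has the required order.

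\emph{Case $0<\theta<\alpha/4$.} The number $\lambda=(k+1)\alpha=1+k\theta$ lies in $(1,4/3)$. With probability $\lambda-1$, let $\xi$ be the indicator of a uniformly random pair. Otherwise let it be the indicator of a uniformly random singleton. Then $\Pr[\xi_j=1]=\alpha$.

Given $\xi_j=1$, the vector $\xi-e_j$ equals each $e_l$ with $l\ne j$ with probability $b=2\theta/\lambda\le1/2$, and is zero otherwise. So the $p$-th moment of $v\cdot(\xi-e_j)$ is at most $b\le2\theta$. Centering at most doubles the $L^p$ norm, so $t=\frac\sigma2(2\theta)^{-1/p}$ satisfies (i). The separation is $\sqrt2(1-b)t\ge t/\sqrt2$, which suffices.

\emph{Case $\theta\le0$.} Now $\alpha\le1/(k+1)$. Let $\xi$ be the indicator of a uniformly random singleton. All conditional central moments vanish, so $t$ may be arbitrarily large. \qed

\subsection{Proof of Proposition~\ref{prop:calls}}

Let $\dom=[0,1]$, $G=2A\rho$ and $\Ef(w)=Gw$. The only $A\rho$-critical point of $\Ef$ is $0$. Define
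\[
u=\Big\lfloor\frac n{(16A)^p}\Big\rfloor,\qquad b=\frac u{2n},\qquad s=\Big\lfloor\frac{2Gn}{bL}\Big\rfloor+1,\qquad K=\Big\lfloor\frac{\eps n}s\Big\rfloor .
\]
If $u\ge1$, then $b\ge\frac14(16A)^{-p}$ and $\eps n/s\ge\frac12\min\{\eps n,b\kappa/(4A)\}$. Suppose that $u=0$, or $L<2G$, or $K=0$. Then $\min\{\eps n,\kappa\}$ is bounded in terms of $A$ and $p$, and the claim holds because at least one call is needed. We assume from now on that none of these occurs.

\emph{The instance.} Draw independent uniform $s$-element subsets $B_1,\dots,B_K$ of $[n]$. Let $I$ be the complement of their union, so $|I|\ge(1-\eps)n\ge n/2$. Consider the indexed family of vectors $a\in\R^n$ that consists of $2G\mathbf 1_U$ for every $U$ of size $u$, and $(2Gn/(bs))\mathbf 1_{B_j}$ for $j\le K$. All entries lie in $[0,L]$.

To each index assign a smooth function $\psi_a$ with $|\psi_a'|\le1$ and $\max\psi_a'=1$. Choose these functions independently of the $B_j$, with supports in disjoint intervals inside $(0,1)$. Set
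\[
f_i(w)=Gw-\sum_aa_i\psi_a(w).
\]
Gradients differ by at most $L$. At any $w$, at most $u$ good gradients differ from $G$, each by at most $2G$. Since $\rho\le\sigma$ for $\eps\le1/2$, the centered $L^p$ norm over $I$ is at most $4G(2u/n)^{1/p}\le\sigma$. The mean over $I$ differs from $G$ by at most $4Gu/n\le\rho/32\le\zeta$. So Assumption~\ref{ass} holds.

\emph{The learner.} If $q\cdot a\ge G$, then $\sum_iq_if_i$ has a stationary point in the support of $\psi_a$, by the intermediate value theorem. Given $q$, let $U$ consist of the $u$ indices of largest weight. If $q(U)\ge1/2$, the learner returns such a point for $a=2G\mathbf 1_U$.

Otherwise some index outside $U$ has weight at least $1/(2n)$, and hence so does every index in $U$. The learner then scans $B_1,B_2,\dots$ for the first set with $|B_j\cap U|\ge bs$. The corresponding vector has $q\cdot a\ge G$, and the learner returns a stationary point in its interval. If the scan fails, the learner returns a global minimizer.

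\emph{Counting calls.} The method can receive the point $0$ only if a scan fails. Its view is independent of the sets that have not yet been scanned. For such a set, $|B_j\cap U|/s$ lies in $[0,1]$ and has mean $2b$. So that set ends the scan with probability at least $b$.

Extend the sequence $(B_j)$ indefinitely. In $N$ calls, the expected number of distinct indices $j$ scanned is then at most $N/b$. By Markov's inequality, a scan passes $B_K$ with probability at most $N/(bK)$. Success probability $1/2$ therefore requires $N\ge bK/2$, which is at least $c\min\{\eps n,\kappa\}$. \qed

\subsection{Proof of Proposition~\ref{prop:convex}}

We use the outliers to reduce each call to one first-order query, and then apply the resisting oracle of Nemirovski and Yudin~\cite{NY83}. Let $G=4A\rho\sqrt{N+1}$ and $s=\lfloor2Gn/L\rfloor+1$. For small enough $c$, the bound on $N$ implies $Ns\le\eps n$.

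\emph{The returned points.} A continuously differentiable function $r$ has infinitely many $\gamma$-critical points on the ball. Indeed, all points near an interior minimizer qualify, as do all boundary points near a boundary minimizer. We may assume that no query is repeated. In call $t$, the learner returns a $\gamma$-critical point $u_t$ of the submitted $r$, chosen so that $x_t=\pi(u_t)$ differs from $x_1,\dots,x_{t-1}$. Let $x_{N+1}$ be the output of the method.

\emph{The target.} Once $x_t$ is known, choose a unit vector $v_t$ orthogonal to $x_1,\dots,x_t$ and to $v_1,\dots,v_{t-1}$. Fix in advance $\tau>0$ with $(N+2)\tau<1/(2\sqrt{N+1})$. Let
\[
F(w)=G\max_{j\le N+1}(v_j\cdot w-j\tau).
\]
Let $\Ef$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $\tau/4$. It is smooth, convex and $G$-Lipschitz, and it is within $G\tau/4$ of $F$.

Within distance $\tau/2$ of $x_t$, every piece with $j>t$ lies below piece $t$. So $\Ef(x_t)$ and $\nabla\Ef(x_t)$ are determined at call $t$. Moreover, $F(x_{N+1})\ge-G(N+1)\tau$, while $F\le-G/\sqrt{N+1}$ at the unit vector $-\sum_jv_j/\sqrt{N+1}$. The excess risk of $x_{N+1}$ therefore exceeds $G/(2\sqrt{N+1})=A\rho D$, since $D=2$.

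\emph{The samples.} In call $t$, let $B_t$ consist of the $s$ indices of largest weight, and let $\beta_t\ge s/n$ be their share of the total weight. Report
\[
f_i(x_t)=\Ef(x_t),\qquad\nabla f_i(x_t)=\big(1-\mathbf 1_{B_t}(i)/\beta_t\big)\nabla\Ef(x_t).
\]
The weighted sum of these gradients is zero, so $u_t$ is a valid answer.

It remains to realize the reports by actual functions. Put $g_t=-\nabla\Ef(x_t)/\beta_t$ and
\[
\psi_t(w)=g_t\cdot(w-x_t)\,\big(1-\|w-x_t\|^2/h^2\big)_+^2,
\]
where $h>0$ is small enough that the supports are disjoint. Then $\psi_t(x_t)=0$, $\nabla\psi_t(x_t)=g_t$, and $\|\nabla\psi_t\|\le2\|g_t\|\le2Gn/s\le L$ everywhere.

The functions $f_i=\Ef+\sum_{t:\,i\in B_t}\psi_t$ agree with all the reports, and their gradients differ by at most $L$. At least $n-Ns\ge(1-\eps)n$ of them equal $\Ef$. Hence Assumption~\ref{ass} holds with $\zeta=0$. \qed

\end{document}
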